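\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\loss}{\operatorname{loss}}

\title{The minimax power loss of tests for extreme outliers\\ in the three max-domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A test for outliers among the largest observations has to learn the tail from the observations below them. We determine how much power this costs. A given number of top excesses is multiplied by a given factor $L>1$. The hazard rate is generalized Pareto up to a relative error $A\bar F^{\beta}$, with $A$ and $\beta$ known. The extreme value index $\xi$ is an unknown interior point of a compact interval in $(-1/2,\infty)$, and the level must hold over the whole class. Compared with the test that knows the distribution, the minimax loss of power is asymptotic to a constant, which we identify, times $n^{-\beta/(1+\beta)}$ if $\xi>0$, times $n^{-\beta/(1+\beta)}(\log n)^{(1+2\beta)/(1+\beta)}$ if $\xi=0$, and times $n^{-\beta(1+2\xi)/(1+\beta+\xi)}$ if $\xi<0$. The lower bound covers all tests, and a single test attains it at every such $\xi$. In the corresponding Pareto-type model with exponentiated outliers, a suitably tuned test based on trimmed Hill ratios comes asymptotically within $6.2\%$ of the minimax loss.
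\end{abstract}

\section{Introduction}

An observation can be called an outlier only relative to a tail, and in practice this tail is estimated from the same sample. An estimate that is too light produces false alarms, and a noisy estimate hides real outliers. It is therefore of interest to know how close a valid test can come to the power it would have if the tail were known.

Extreme value theory describes a tail through its index $\xi$, which is positive, zero or negative in the Fr\'echet, Gumbel and Weibull domains respectively. Let $X_{1,n}\le\dots\le X_{n,n}$ be an ordered i.i.d.\ sample with distribution function $F$, and write $X_{(j)}=X_{n-j+1,n}$ and $\bar F=1-F$. For positive data, the weighted log-spacings, the trimmed Hill statistics and their ratios are
\[
V_j=j\log\frac{X_{(j)}}{X_{(j+1)}},\qquad H_{k_0,k}=\frac1{k-k_0}\sum_{j=k_0+1}^kV_j,\qquad T_{k_0,k}=\frac{(k-k_0-1)H_{k_0+1,k}}{(k-k_0)H_{k_0,k}}.
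\]
\citet{BKS} used $T_{k_0,k}$ to detect outliers when $\xi>0$. \citet{BB} extended the method to all $\xi$ and based a tail-adjusted boxplot on it. Both papers approximate the null distribution and study power by simulation, and the second reports similar performance in the three domains. Their experiments use \emph{scaled outliers}, in which the top $k_0$ values are replaced by
\begin{equation}\label{e:alt}
X_{(k_0+1)}+L\,(X_{(i)}-X_{(k_0+1)}),\qquad i=1,\dots,k_0,
\end{equation}
and \emph{exponentiated outliers}, in which \eqref{e:alt} is applied to $\log X$.

In this paper we ask how far such procedures can be improved. We fix $k_0$ and $L>1$, and require level $q$ over a class of tails with second order parameter $\rho=-\beta<0$ and unknown $\xi>-1/2$. The benchmark is the Neyman--Pearson test that knows $F$. We find the smallest possible worst-case loss of power, including its constant. Its order depends on the domain:
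\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
 & minimax power loss & effective number of order statistics\\\hline
$\xi>0$ & $n^{-\beta/(1+\beta)}$ & $n^{\beta/(1+\beta)}$\\
$\xi=0$ & $n^{-\beta/(1+\beta)}(\log n)^{(1+2\beta)/(1+\beta)}$ & $(n^{\beta}\log n)^{1/(1+\beta)}$\\
$-1/2<\xi<0$ & $n^{-\beta(1+2\xi)/(1+\beta+\xi)}$ & $n^{\beta/(1+\beta+\xi)}$\\\hline
\end{tabular}
\end{center}
Leaving the Fr\'echet domain thus has a price that no method avoids. In each case the effective number of order statistics is much smaller than $n^{2\beta/(1+2\beta)}$, the optimal order for estimating $\xi$.

Minimax bounds for estimating a tail are given by \citet{HW}, \citet{Drees} and \citet{Novak}. They lead to the different rate $n^{-\beta/(1+2\beta)}$. \citet{CP} chose the sample fraction to optimize the coverage of Hill intervals, and \citet{HPT} studied the effect of extrapolation on particular prediction intervals. \citet{WS} compared outlier tests in exponential and Pareto samples. We know of no earlier lower bound on the power that outlier tests lose because the tail is unknown.

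Several ideas used below come from elsewhere. That the bias of a scale estimate affects size while its variance affects power is familiar from autocorrelation robust testing \citep{LLS}. Lower bounds for a bias--variance trade-off go back to \citet{Low}; see also \citet{DSH}. Our weights are of the type found by \citet{SY} for approximately linear models, kernel tail estimators are due to \citet{CDM}, and removing the first order effect of a pilot estimate is the device of \citet{Neyman}.

Section \ref{s:main} gives the lower bound and an algorithm that attains it. Section \ref{s:cases} discusses the three domains and the efficiency of the trimmed Hill statistic. All proofs are in the Appendix.

\section{Power loss under extreme value conditions}\label{s:main}

Put $\psi_\xi(t)=(e^{\xi t}-1)/\xi$, with $\psi_0(t)=t$, and let $\Psi_\xi(u)=\psi_\xi(\log u)$ and $\xi_-=\min(\xi,0)$. The generalized Pareto law $G_{\xi,\sigma}$ is the law of $\sigma\psi_\xi(t)$ for standard exponential $t$. Its hazard rate is $1/(\sigma+\xi x)$. By $\Gamma_j$ we denote a sum of $j$ independent standard exponential variables.

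Fix $A,\beta>0$ and $u_0\in(0,1)$. Let $\mathcal F_\xi$ be the class of continuous $F$ that, on the set where $0<\bar F\le u_0$, are absolutely continuous with a hazard rate $h$ satisfying
\begin{equation}\label{e:class}
|\sigma(x)h(x)-1|\le A\bar F(x)^\beta\quad\text{a.e.}
\end{equation}
for some affine function $\sigma(\cdot)$ with slope $\xi$. This is a hazard rate version of the $\delta$-neighbourhoods of \citet{FHR}. For suitable $A$ and $\beta$ it covers the Student, Burr, exponential, logistic and beta laws. It does not cover the normal and lognormal laws.

We also fix a compact interval $\Xi\subset(-1/2,\infty)$, a level $q\in(0,1)$, an integer $k_0\ge1$ and $L>1$. A test is a measurable $[0,1]$-valued function of the ordered sample. Expectation is written $\E_F$ without outliers and $\E_F^L$ under \eqref{e:alt}.

\subsection{On the power of an arbitrary test}

\noindent{\bf The oracle.} Consider testing $G_{\xi,1}$ against $G_{\xi,L}$ from $k_0$ independent excesses $x_i$. The log-likelihood ratio of one excess is $v_\xi(x)-\log L$, where
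\[
v_\xi(x)=(1+\xi)\int_{x/L}^x\frac{dy}{1+\xi y}\quad\text{if }1+\xi x>0,\qquad v_\xi(x)=\infty\quad\text{otherwise}.
\]
The most powerful test of size $\alpha$ is $\varphi_{\alpha,\xi}=1\{\sum_i v_\xi(x_i)>z_\xi(\alpha)\}$, for a critical value $z_\xi(\alpha)$. Let $\pi_\xi(\alpha)$ be its power. By Lemma \ref{l:oracle}, $\pi_\xi'>0$ and $\pi_\xi''<0$, and the most powerful level $q$ test against \eqref{e:alt} for a known $F\in\mathcal F_\xi$ has power $\pi_\xi(q)+O(n^{-\beta})$. This error is of smaller order than the losses found below. We therefore define
\[
\size(\phi)=\sup_{\gamma\in\Xi}\,\sup_{F\in\mathcal F_\gamma}\E_F\phi,\qquad
\loss_\xi(\phi)=\sup_{F\in\mathcal F_\xi}\{\pi_\xi(q)-\E_F^L\phi\}.
\]

\noindent{\bf The constants.} Write $x_i=\psi_\xi(t_i)$ with independent standard exponential $t_i$. For a function $g$ of $t$, set
\begin{equation}\label{e:sens}
S(g)=\sum_{i=1}^{k_0}\Big(\int_0^{t_i}g-g(t_i)\Big),\qquad \langle g\rangle_\xi=\E[\varphi_{q,\xi}S(g)],\qquad s_\xi=\E\big[\Gamma_{k_0+1}^{\xi_-}\big]\,\langle e^{-\xi_-t}\rangle_\xi>0.
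\end{equation}
Thus $\langle g\rangle_\xi$ is the first order change in the level of the oracle when the hazard rate is divided by $1+g$. For a single outlier,
\[
\pi_\xi(\alpha)=\big(1+(\alpha^{-\xi}-1)/L\big)^{-1/\xi},\qquad s_\xi=\Gamma(2+\xi_-)\,q\,\psi_{-\xi_-}(\log(1/q)).
\]
For the space $\mathcal P_\xi=\operatorname{span}\{1,\Psi_\xi\}$ of functions of $u>0$ we use the basis
\[
(p_1,p_2)=(1,u^\xi)\ \text{ if }\xi>0,\qquad(-\log u,1)\ \text{ if }\xi=0,\qquad(u^\xi,1)\ \text{ if }\xi<0 .
\]
Define
\begin{equation}\label{e:Theta}
\Theta_\xi=\max_{a,b\in\mathbb R}\Big\{a-\frac12\int_0^\infty\big(|ap_1(u)+bp_2(u)|-u^\beta\big)_+^2\,du\Big\},
\end{equation}
which is finite and positive by Lemma \ref{l:dual}. Finally let
\[
N_\xi=\frac{|\pi_\xi''(q)|\,s_\xi}{2A\,\pi_\xi'(q)}\,n^\beta,\qquad
k_n=\begin{cases}N_\xi^{1/(1+\beta+\xi_-)},&\xi\ne0,\\[2pt] \big(N_0\log N_0/(1+\beta)\big)^{1/(1+\beta)},&\xi=0,\end{cases}
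\]
\begin{equation}\label{e:Delta}
\Delta_n(\xi)=\Theta_\xi\,|\pi''_\xi(q)|\,s_\xi^2\,\frac{p_1(1/k_n)^2}{k_n},\qquad \kappa(\xi)=\frac{\beta(1+2\xi_-)}{1+\beta+\xi_-}.
\end{equation}
The orders of $\Delta_n(\xi)$ and $k_n$ are those listed in the Introduction.

\begin{theorem}\label{t:lower}
Let $\xi$ be an interior point of $\Xi$. Every sequence of tests satisfies
\begin{equation}\label{e:lower}
\loss_\xi(\phi_n)+\pi_\xi'(q)\,\{\size(\phi_n)-q\}\ \ge\ (1+o(1))\,\Delta_n(\xi).
\end{equation}
For any fixed generalized Pareto law $F$ with index $\xi$, the inequality also holds with $\pi_\xi(q)-\E_F^L\phi_n$ in place of $\loss_\xi(\phi_n)$ and $2^{-\kappa(\xi)/\beta}\Delta_n(\xi)$ in place of $\Delta_n(\xi)$.
\end{theorem}

\noindent{\bf Remark 2.1.} The tests in Theorem \ref{t:lower} may depend on $k_0$, $L$ and $\xi$. So the bound applies in particular to procedures that have to find $k_0$, such as that of \citet{BB}. By \eqref{e:lower}, exceeding the nominal level only moves the error from power to size. The second statement rules out adaptation to $\beta$: a test that is valid for a given $\beta$ has a loss of at least the order $\Delta_n(\xi)$ even for exact generalized Pareto data.

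\subsection{Algorithm attaining the bound}

The algorithm applies the oracle test for an estimated tail, at a nominal level that is corrected by a weighted sum of spacings. Let $K=\lceil n^{2\beta/(1+2\beta)}\rceil$ and $\mathcal I=[q/2,(1+q)/2]$.

\medskip\noindent{\bf Choice of the weights.} For $w=(w_j)_{k_0<j<K}$ put $B(w)=An^{-\beta}\sum_j|w_j|\,\E\Gamma_j^\beta$ and $\|w\|^2=\sum_jw_j^2$. For $\gamma\in\Xi$, let $w(\gamma)$ minimize the strictly convex function
\begin{equation}\label{e:J}
J_\gamma(w)=2\pi_\gamma'(q)\,B(w)+\tfrac12|\pi_\gamma''(q)|\,\|w\|^2
\end{equation}
under the two linear constraints
\begin{equation}\label{e:con}
\sum_jw_j\,\E p(\Gamma_j)=\big\langle\E p(\Gamma_{k_0+1}e^{-t})\big\rangle_\gamma\qquad\text{for all }p\in\mathcal P_\gamma .
\end{equation}
The constraints cancel the first order effect of the pilot estimate on the level. The two terms of \eqref{e:J} are the power lost to bias and to noise.

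\begin{algorithm}[H]
\caption{Level-corrected outlier test $\widehat\phi_n$}\label{a:test}
\begin{algorithmic}[1]
\STATE Let $\gamma$ be the point of $\Xi$ nearest to the estimator $\log_2\dfrac{X_{(K)}-X_{(2K)}}{X_{(2K)}-X_{(4K)}}$ of \citet{Pickands}.
\STATE Set $\widetilde\sigma(x)=(X_{(K)}-X_{(2K)})/\psi_{-\gamma}(\log2)+\gamma\,(x-X_{(K)})$. If $\widetilde\sigma(X_{(k_0+1)})\le0$, accept.
\STATE Compute $\widetilde V_j=j\int_{X_{(j+1)}}^{X_{(j)}}dx/\widetilde\sigma(x)$ for $k_0<j<K$.
\STATE Set $w=w(\gamma)$ and $b_n=B(w)+n^{-\kappa(\gamma)}/\log n$.
\STATE Let $\widehat\alpha$ be the point of $\mathcal I$ nearest to $q-b_n-\sum_jw_j(\widetilde V_j-1)$.
\STATE Apply $\varphi_{\widehat\alpha,\gamma}$ to the excesses $(X_{(i)}-X_{(k_0+1)})/\widetilde\sigma(X_{(k_0+1)})$, $i=1,\dots,k_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
For all sufficiently large $n$ we have $\size(\widehat\phi_n)\le q$. For every $\xi\in\Xi$,
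\[
\loss_\xi(\widehat\phi_n)\le(1+o(1))\,\Delta_n(\xi).
\]
\end{theorem}

\begin{corollary}
At every interior point $\xi$ of $\Xi$, $\ \inf\{\loss_\xi(\phi):\size(\phi)\le q\}\sim\Delta_n(\xi)$.
\end{corollary}

\section{The three domains}\label{s:cases}

The rates can be understood as follows. A tail fitted to $k$ order statistics has bias of order $(k/n)^\beta$ and noise of order $k^{-1/2}$. Extrapolation to the top of the sample multiplies both by $p_1(1/k)$. The bias changes the level linearly, while the noise averages out and affects power only through the curvature of $\pi_\xi$. Balancing $p_1(1/k)(k/n)^\beta$ against $p_1(1/k)^2/k$ gives $k_n$.

\subsection{Case $\xi>0$}

Here $p_1=1$, so extrapolation does not change the rate. If $\xi>\beta$, the integral in \eqref{e:Theta} is finite only for $b=0$. Since $\int_0^\infty(a-u^\beta)_+^2du=2\beta^2a^{2+1/\beta}/\{(1+\beta)(1+2\beta)\}$ for $a>0$, the constant $\Theta_\xi$ then equals
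\[
\Theta_{\rm P}=\frac{1+\beta}{1+2\beta}\,a_\beta,\qquad a_\beta=\Big(\frac{1+\beta}{\beta}\Big)^{\beta/(1+\beta)} .
\]

The same constant appears when the tail is known to be of Pareto type, as in \citet{BKS}. Suppose that the law of $\log X$ lies in $\mathcal F_0$ and that the outliers are exponentiated. The oracle power is then $\pi_0(q)$ for every tail index. Take size and loss over this class, and put
\[
k_{\rm P}=N_0^{1/(1+\beta)},\qquad\Delta_n^{\rm P}=\Theta_{\rm P}\,|\pi_0''(q)|\,s_0^2/k_{\rm P}.
\]

\begin{theorem}\label{t:pareto}
In this model the smallest loss of a test of size at most $q$ is asymptotic to $\Delta_n^{\rm P}$. It is attained asymptotically by rejecting when
\begin{equation}\label{e:kernel}
V_1+\dots+V_{k_0}>c_n\,\frac{\sum_{j>k_0}W(j/k_{\rm P})V_j}{\sum_{j>k_0}W(j/k_{\rm P})},\qquad W(u)=(a_\beta-u^\beta)_+,
\end{equation}
for suitable constants $c_n$. Moreover, let $k=\lfloor\{(1+\beta)/(2\beta)\}^{1/(1+\beta)}k_{\rm P}\rfloor$. The test that rejects for small values of $T_{0,k}T_{1,k}\cdots T_{k_0-1,k}$ can be calibrated to have size at most $q$ and loss at most
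\[
(1+o(1))\,\frac{1+2\beta}{1+\beta}\,2^{-\beta/(1+\beta)}\,\Delta_n^{\rm P}.
\]
The factor in front of $\Delta_n^{\rm P}$ is at most $2/(e\log2)<1.062$ for every $\beta$.
\end{theorem}

\subsection{Case $\xi=0$}

Here $p_1(1/k)=\log k$, because an error in the index accumulates over the logarithmic distance between the $k$-th and the top order statistics. Applied to $\log X$, Theorem \ref{t:pareto} treats the class $\mathcal F_0$ with the index known to be zero. Hence the factor $(\log n)^{(1+2\beta)/(1+\beta)}$ is the price of keeping the level at neighbouring indices as well.

\subsection{Case $\xi<0$}

Here $p_1(1/k)=k^{|\xi|}$, because the scale of the top excesses is proportional to the distance to an unknown endpoint. The price is now polynomial. For $\beta=1$, the loss has order $n^{-1/2}$ when $\xi>0$ and order $n^{-2/7}$ when $\xi=-1/4$. Since $\kappa(\xi)\to0$ as $\xi\downarrow-1/2$, no fixed negative power of $n$ bounds the loss at all $\xi>-1/2$.

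\section{Conclusion}

For a given number of inflated outliers and a known second order envelope, we found the exact asymptotic price of estimating the tail. In the Pareto-type model a well-tuned trimmed Hill test leaves little room for improvement. For $\xi=0$ and $-1/2<\xi<0$, the optimal approach to the oracle is strictly slower than for $\xi>0$. We have not treated a growing number of outliers, shrunken outliers ($L<1$), indices $\xi\le-1/2$, or tails with $\rho=0$.

\appendix
\section{Appendix: Proofs of the Theorems}

Write $m=k_0$, $\pi'=\pi_\xi'(q)$ and $\pi''=\pi_\xi''(q)$. The letters $C$ and $c$ denote positive constants that may change from line to line. Let $E_j=-\log\bar F(X_{(j)})$. By the R\'enyi representation, the variables $Z_j=j(E_j-E_{j+1})$ are independent and standard exponential. Let $\mathcal G$ be generated by $X_{(j)}$, $j>m$. Given $\mathcal G$, the $m$ excesses over $X_{(m+1)}$, taken in random order, are i.i.d. For $F\in\mathcal F_\xi$ we write $1/(\sigma(x)h(x))=1+r(s)$, where $s=-\log\bar F(x)$. Then
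\begin{equation}\label{e:r}
|r(s)|\le Ae^{-\beta s}(1+2Ae^{-\beta s})\quad\text{for }s\ge s_1,
\end{equation}
where $s_1$ is a constant with $e^{-s_1}\le u_0$ and $Ae^{-\beta s_1}\le1/2$. The four lemmas used in the proofs are given at the end.

\subsection*{Proof of Theorem \ref{t:lower}}

Put $k=k_n$, $\vartheta=A(k/n)^\beta$, $\lambda=s_\xi p_1(1/k)$ and $d=\Delta_n(\xi)/\Theta_\xi$. The definition of $k_n$ gives
\begin{equation}\label{e:bal}
d=|\pi''|\lambda^2/k\ \sim\ 2\pi'\vartheta\lambda\ \sim\ 4\pi'^2\vartheta^2k/|\pi''| .
\end{equation}
Both $\vartheta$ and $d$ are $O(n^{-c})$.

Let $p^*$ be the element of $\mathcal P_\xi$ that attains \eqref{e:Theta}. The ratio $|p^*(u)|/u^\beta$ has a limit as $u\to\infty$, and this limit is at most $1$ because the integral is finite. In particular $p^*$ is constant if $\xi>\beta$. Fix a small $\epsilon>0$ and write
\[
p=(1-2\epsilon)p^*=ap_1+bp_2=a'+b'\Psi_\xi .
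\]
Let $g=p$ on $(0,\epsilon]$, and $g=\operatorname{sign}(p)\,(|p|-(1-\epsilon)u^\beta)_+$ on $(\epsilon,\infty)$. Then $g$ has bounded support, and $|g|\le(|p^*|-u^\beta)_+$ on $(\epsilon,\infty)$. Since $p^*$ is square integrable near $0$,
\begin{equation}\label{e:eps}
\liminf_{\epsilon\to0}\Big(a-\frac12\int g^2\Big)\ge\Theta_\xi .
\end{equation}

\noindent{\bf Two distributions.} Let $\xi_n=(\xi-\vartheta b')/(1-\vartheta a')$, $F_*=G_{\xi_n,1}$ and $\sigma_*(x)=1+\xi_nx$. We use the coordinate $u=(n/k)\bar F_*(x)$. Put $\widetilde p=a'+b'\Psi_{\xi_n}$, and form $\widetilde g$ from $\widetilde p$ as $g$ was formed from $p$. For $n^{-C}\le u\le n$,
\[
|\widetilde p-p|+|\widetilde g-g|\le C\vartheta(\log n)^2\max(1,u^\xi),
\]
and the left side vanishes if $\xi>\beta$. Hence there is a fixed $M$ such that $\widetilde g=0$ on $[M,n/k]$ for large $n$.

The function $x\mapsto\sigma_*(x)\Psi_{\xi_n}(u)$ is affine with slope $-1$. So $\sigma_\pm=\sigma_*\{1\pm\vartheta\widetilde p(u)\}$ are affine. The slope of $\sigma_-$ is exactly $\xi$, and that of $\sigma_+$ is $\xi+O(\vartheta)$. Define $F_\pm$ on $[0,\infty)$ by the hazard rates
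\[
h_\pm=\frac1{\sigma_*\{1\pm\vartheta\widetilde g(u)\}}\quad\text{while }u>\epsilon,\qquad h_\pm=\frac1{\sigma_\pm}\quad\text{from there on}.
\]
For $u>\epsilon$ we have $\bar F_\pm/\bar F_*=1+O(\vartheta)$ and
\[
|\sigma_\pm h_\pm-1|=\frac{\vartheta|\widetilde p-\widetilde g|}{1\pm\vartheta\widetilde g}\le(1-\epsilon)(1+O(\vartheta))A\bar F_*^\beta\le A\bar F_\pm^\beta .
\]
Thus, for large $n$, $F_-\in\mathcal F_\xi$ and $F_+\in\mathcal F_\gamma$ for some $\gamma\in\Xi$.

Fix $\zeta\in(-\xi_-,1/2)$, and let $x_n$ be the point where $ku=d^{3/2}$. In each of the three cases for $p_1$, \eqref{e:bal} yields
\begin{equation}\label{e:env}
\vartheta|\widetilde g(u)|\le Cd\,\{1+(ku)^{-\zeta}\}=O(d^{1/4})\qquad\text{for }x\le x_n .
\end{equation}
As $-\log\bar F_*(x_n)=O(\log n)$, both $h_\pm\sigma_*$ and $\bar F_\pm/\bar F_*$ tend to $1$ uniformly on $[0,x_n]$. Let $F^\circ$ have hazard rate $h_+$ up to $x_n$ and $h_-$ afterwards. The samples from $F_+$ and $F^\circ$ differ in total variation by at most $n\bar F_+(x_n)=o(d)$.

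\medskip\noindent{\bf The likelihood ratio.} Unmarked expectations now refer to $F_-$. On the scale $s=-\log\bar F_-(x)$, the law $F^\circ$ has hazard rate $1+Q(s)$. Here $Q=0$ beyond $x_n$, while uniformly for $x\le x_n$
\[
Q(s)=-2\vartheta\widetilde g(u)(1+o(1)),\qquad ku=ne^{-s}(1+o(1)).
\]
The likelihood ratio of one observation is $l(s)=(1+Q(s))\exp(-\int_0^sQ)$, and it tends to $1$ uniformly. Expanding $(1+Q)^2=(1+2Q)+Q^2$ gives
\[
n\E(l-1)^2=n\int Q(s)^2e^{-2\int_0^sQ}e^{-s}ds=4\vartheta^2k\Big(\int g^2+o(1)\Big)=O(d).
\]
Let $\Lambda$ be the likelihood ratio of the sample. For $j\le4$ we have $\E\Lambda^j=1+\binom j2n\E(l-1)^2+o(d)$. Therefore
\begin{equation}\label{e:mom}
\E(\Lambda-1)^2=4\vartheta^2k\int g^2+o(d),\qquad\E(\Lambda-1)^4=o(d).
\end{equation}

Let $t_1,\dots,t_m$ be the top excesses on the scale $s$. They are standard exponential and independent of $\mathcal G$. Factorize $\Lambda=\Lambda_0\Lambda_1$, where $\Lambda_0=\E(\Lambda\mid\mathcal G)$ and
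\[
\Lambda_1=\prod_{i=1}^m\{1+Q(E_{m+1}+t_i)\}\exp\Big(-\int_0^{t_i}Q(E_{m+1}+t)\,dt\Big).
\]
The variable $ne^{-E_{m+1}}$ converges in law to $\Gamma_{m+1}$, and its reciprocal has mean $1/m$. By \eqref{e:env} and $2\zeta<1$, it follows that $\|\Lambda_1-1\|_2=O(d)$. Also, locally uniformly in $ne^{-s}\in(0,\infty)$,
\[
Q(s)=-2\vartheta p_1(1/k)\{a(ne^{-s})^{\xi_-}+o(1)\}.
\]
So $(\Lambda_1-1)/\{2\vartheta p_1(1/k)\}$ converges in law, jointly with the $t_i$, to $a\Gamma_{m+1}^{\xi_-}S(e^{-\xi_-t})$, with $\Gamma_{m+1}$ independent of the $t_i$. It is bounded in $L^2$. Evaluating $\varphi=\varphi_{q,\xi}$ at the points $\psi_\xi(t_i)$, we obtain
\begin{equation}\label{e:shift}
\E[\varphi(\Lambda_1-1)]=2\vartheta a\lambda+o(d).
\end{equation}

\noindent{\bf The bound.} Put $\mathcal L=L^{-m}\exp\sum_iv_\xi(\psi_\xi(t_i))$, so that $\varphi=1\{\mathcal L>\pi'\}$. Except with probability $O(e^{-ck})$, the point $X_{(m+1)}$ lies in the region where $F_-$ is exactly generalized Pareto. There the conditional law of the outliers has an absolutely continuous part with density $\mathcal L$ and a singular part of mass $1-\E\mathcal L$. Hence, uniformly over all tests $\phi$,
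\[
\E^L_{F_-}\phi-\pi'\E_{F_+}\phi\le1-\E\mathcal L+\E(\mathcal L-\pi'\Lambda)_++o(d).
\]
With $\varphi_n=1\{\mathcal L>\pi'\Lambda\}$,
\[
\E(\mathcal L-\pi'\Lambda)_+\le\E(\mathcal L-\pi'\Lambda_0)_+-\pi'\E[\varphi_n\Lambda_0(\Lambda_1-1)].
\]
Since $\Lambda\to1$ in $L^2$ and $\mathcal L$ has a continuous law, $\|\varphi_n\Lambda_0-\varphi\|_2\to0$. By \eqref{e:shift} and \eqref{e:bal}, the subtracted term is $ad+o(d)$.

Next define
\[
\chi(x)=\sup_{0<\alpha<1}\{\pi_\xi(\alpha)-\pi_\xi(q)-\pi'(1+x)(\alpha-q)\}.
\]
The Neyman--Pearson lemma, applied given $\mathcal G$, and $\E\Lambda_0=1$ show that
\[
1-\E\mathcal L+\E(\mathcal L-\pi'\Lambda_0)_+=\pi_\xi(q)-\pi'q+\E\chi(\Lambda_0-1).
\]
The function $\chi$ is convex, $0\le\chi(x)\le\pi'|x|$, and $\chi(x)\sim\pi'^2x^2/(2|\pi''|)$ as $x\to0$. Jensen's inequality, \eqref{e:mom} and \eqref{e:bal} therefore give
\[
\E\chi(\Lambda_0-1)\le\E\chi(\Lambda-1)\le\frac d2\int g^2+o(d).
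\]
Altogether,
\[
\pi_\xi(q)-\E^L_{F_-}\phi+\pi'(\E_{F_+}\phi-q)\ge d\Big(a-\frac12\int g^2+o(1)\Big).
\]
Now \eqref{e:eps} proves \eqref{e:lower}.

For the second statement we may take $F=G_{\xi,1}$, since the classes are invariant under changes of location and scale. Repeat the proof with $\xi_n=\xi$ and $F_-=F_*$. Then $Q=-\vartheta\widetilde g(1+o(1))$, so $2\vartheta$ is replaced by $\vartheta$ throughout. Accordingly we define $k$ and $d$ using $2N_\xi$ in place of $N_\xi$. This multiplies $d$ by $2^{-\kappa(\xi)/\beta}(1+o(1))$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{t:upper}}

Let $F\in\mathcal F_\xi$. Until the last step, all bounds are uniform in $F$ and in $\xi\in\Xi$. We write $\ell_n$ for any factor of the form $C(\log n)^C$.

\medskip\noindent{\bf The pilot.} Let $\eta=K^{-1/2}\log n$, and let $\Omega_0$ be the event that $|E_{iK}-\log(n/(iK))|\le\eta$ for $i=1,2,4$. By the Chernoff bound, $\mathbb P(\Omega_0^c)\le Ce^{-c\log^2n}$. On $\Omega_0$ we have $r(s)=O(K^{-1/2})$ for $s\ge E_{4K}$. So the integrals of $1/\sigma$ over $[X_{(4K)},X_{(2K)}]$ and $[X_{(2K)},X_{(K)}]$ both equal $\log2+O(\eta)$. It follows that
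\begin{equation}\label{e:pilot}
|\gamma-\xi|+|\sigma(X_{(K)})/\widetilde\sigma(X_{(K)})-1|\le C\eta .
\end{equation}
From now on we work on $\Omega_0$, conditionally on $X_{(j)}$, $j\ge K$. Then $\gamma$, $w$ and $b_n$ are constants, and $Z_1,\dots,Z_{K-1}$ keep their law. Put
\[
\zeta=-\gamma_-\le\tfrac12-c,\qquad\delta=n^{-\kappa(\gamma)},\qquad\omega=K^{\zeta-1/2}.
\]
Comparing exponents shows that $n^{-1}\le\delta\le n^{-c}$ and $\omega^2+n^{-\beta}\le C\delta n^{-c}$. We call a variable, or an event, \emph{negligible} if its mean absolute value, or its probability, is $O(\delta n^{-c})$. By Lemma \ref{l:weights},
\begin{equation}\label{e:w}
B(w)+\|w\|^2\le\ell_n\delta,\qquad\sum_j|w_j|j^{-\zeta}\le\ell_n .
\end{equation}

\noindent{\bf Expansion of the spacings.} For $x\ge X_{(K)}$ use the two coordinates $y=-\log\bar F(x)-E_K$ and $\tau=\int_{X_{(K)}}^x1/\widetilde\sigma$. By \eqref{e:p} below and \eqref{e:pilot},
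\[
\sigma(x)/\widetilde\sigma(x)=1+P(\tau),\qquad P=\theta_0+\theta_1\psi_{-\gamma},\qquad|\theta_0|+|\theta_1|\le C\eta .
\]
As a function of $y$, therefore, $\tau(0)=0$ and $\tau'(y)=\{1+r(E_K+y)\}\{1+P(\tau(y))\}$.

Let $D(y)=\eta\exp\{(\zeta+1/\log n)y\}$ and $y^*=\log(K/\omega^2)$. Then $|P|+|P'|\le\ell_nD$ on $[0,\infty)$, and $D(y^*)\le\ell_n\omega^{1-2\zeta}=O(n^{-c})$. As long as $y\le y^*$ and $|\tau(y)-y|\le1$, the differential equation gives $|\tau(y)-y|\le\ell_nD(y)=o(1)$. By continuity this bound holds on all of $[0,y^*]$. In particular $\widetilde\sigma>0$ there, and
\begin{equation}\label{e:tau}
\tau'(y)=1+r(E_K+y)+P(y)+O(\ell_nD(y)^2),\qquad y\le y^*.
\end{equation}

Put $y_j=E_j-E_K$. These are the order statistics of $K-1$ standard exponential variables. Hence $\Omega_1=\{y_{m+1}\le y^*\}$ fails with probability at most $Ke^{-y^*}=\omega^2$. From $\E e^{\theta y_j}=\prod_{i=j}^{K-1}i/(i-\theta)$ and $4\zeta\le2-c$ we get
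\begin{equation}\label{e:D}
\|D(y_j)\|_4\le\ell_n\omega j^{-\zeta},\qquad j\ge2 .
\end{equation}
For a function $f$ let $I_j(f)=j\int_{y_{j+1}}^{y_j}f$. Conditioning on $y_{j+1}$ shows that $\E I_j(f)=\E f(y_j)$. Define
\[
U=\sum_jw_j(Z_j-1),\quad R=\sum_jw_jI_j(r(E_K+\cdot)),\quad M_1=\sum_jw_jI_j(P),\quad M_0=\langle P(y_{m+1}+t)\rangle_\gamma .
\]
Note that $\Gamma_j$ has the law of $e^{-y_j}\Gamma_K$ with independent factors. With this fact, \eqref{e:r}, \eqref{e:w} and \eqref{e:D}, we find
\begin{equation}\label{e:norms}
\begin{gathered}
\E U=0,\qquad\|U\|_2=\|w\|,\qquad\|U\|_4\le2\|w\|,\\
|\E R|\le(1+C\eta)B(w),\qquad\|R\|_2\le CB(w),\qquad\|M_0\|_2+\|M_1\|_2\le\ell_n\omega .
\end{gathered}
\end{equation}
Moreover $\Psi_\gamma(e^{-y}\Gamma_K)=\Psi_\gamma(\Gamma_K)-\Gamma_K^\gamma\psi_{-\gamma}(y)$. Thus $P(y)=\E p(e^{-y}\Gamma_K)$ for some $p\in\mathcal P_\gamma$, and the constraints \eqref{e:con} say that
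\begin{equation}\label{e:cancel}
\E M_0=\E M_1 .
\end{equation}

Since $\widetilde V_j=I_j(\tau')$, equation \eqref{e:tau} shows that on $\Omega_1$
\[
q-b_n-\sum_jw_j(\widetilde V_j-1)=q-b_n-U-R-M_1+O\Big(\ell_n\sum_j|w_j|Z_jD(y_j)^2\Big).
\]
By \eqref{e:w} and \eqref{e:D}, the remainder has mean at most $\ell_n\omega^2$ and is negligible. Let $\Omega_2$ be the part of $\Omega_1$ on which the left side lies in $\mathcal I$, and hence equals $\widehat\alpha$. Apply Markov's inequality with fourth moments for $U$, second moments for $R$ and $M_1$, and first moments for the remainder. This shows that $\Omega_2^c$ is negligible.

\medskip\noindent{\bf The size.} Steps 1--5 of the algorithm depend only on $\mathcal G$ and are unaffected by the outliers. By Lemma \ref{l:oracle}(b) we may replace the law of the top excesses by $G_{\xi,\sigma(X_{(m+1)})}$, with or without the factor $L$. The mean error is $O(n^{-\beta})$, which is negligible. After this replacement, let $\alpha^*$ be the null rejection probability given $\mathcal G$ on $\Omega_2$, and put $\alpha^*=q$ on $\Omega_2^c$.

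On $\Omega_2$ we apply Lemma \ref{l:pert} with $\epsilon=\ell_nD(y_{m+1})$, which lies between $1/n$ and $Cn^{-c}$. The function \eqref{e:p} is then $P(\tau(y_{m+1})+t)$. It differs from $P(y_{m+1}+t)$ by $O(\ell_nD(y_{m+1})^2)e^{-\gamma t}$. Hence
\[
\alpha^*=\widehat\alpha+M_0+O\big(\ell_nD(y_{m+1})\{D(y_{m+1})+|\widehat\alpha-q|\}\big).
\]
By the expansion of $\widehat\alpha$ and the Cauchy--Schwarz inequality, this remainder has mean at most $\ell_n(\omega^2+\omega\delta^{1/2})$. So it is negligible.

Put $Y=-b_n-U-R+M_0-M_1$. Then $\|Y+U\|_2=O(\delta^{1/2}n^{-c})$ and $\|Y\|_2\le\ell_n\delta^{1/2}$, so $Y1_{\Omega_2^c}$ is negligible too. We have shown that
\begin{equation}\label{e:alpha}
\alpha^*=q+Y+Y',\qquad Y'\text{ negligible}.
\end{equation}
By \eqref{e:cancel}, $\E Y=-b_n-\E R$. Recalling that $b_n=B(w)+\delta/\log n$ and using \eqref{e:norms}, we get
\begin{equation}\label{e:size}
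-2B(w)-o(\delta)\ \le\ \E\alpha^*-q\ \le\ -\delta/\log n+O(\delta n^{-c}).
\end{equation}
For large $n$, the conditional size on $\Omega_0$ is therefore at most $q-1/(2n\log n)$. This margin exceeds $\mathbb P(\Omega_0^c)$, so $\size(\widehat\phi_n)\le q$.

\medskip\noindent{\bf The power.} Now fix $\xi$. By Lemma \ref{l:pert} and \eqref{e:D}, the power is at least $\E\pi_\xi(\alpha^*)-o(\delta)$. From \eqref{e:alpha} we have $|\alpha^*-q|\le|Y|+\min(|Y'|,1)$. Consequently
\[
\|\alpha^*-q\|_2\le\|w\|+o(\delta^{1/2}),\qquad\mathbb P(|\alpha^*-q|>\epsilon)=o(\delta)\quad\text{for each fixed }\epsilon>0 .
\]
A Taylor expansion of $\pi_\xi$ at $q$, together with \eqref{e:size}, bounds the conditional loss by
\[
2\pi'B(w)+\big(\tfrac12|\pi''|+o(1)\big)\|w\|^2+o(\delta)=(1+o(1))J_\gamma(w(\gamma))+o(\delta).
\]
The equality uses \eqref{e:pilot} and Lemma \ref{l:oracle}(a). Finally $\delta\sim n^{-\kappa(\xi)}=O(\Delta_n(\xi))$, and Lemma \ref{l:weights}(b) completes the proof. \hfill$\Box$

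\subsection*{Proof of Theorem \ref{t:pareto}}

Here $\pi'$ and $\pi''$ refer to $\pi_0$. For the lower bound, apply the proof of Theorem \ref{t:lower} to $\log X$ with index $0$. Take $k=k_{\rm P}$, replace $p_1$ by $1$, and let $p^*$ be the constant $a_\beta$. Then $b'=0$ and $\xi_n=0$, so $\sigma_\pm$ are constant and both $F_\pm$ lie in $\mathcal F_0$. Relations \eqref{e:bal} and \eqref{e:eps} hold with $\lambda=s_0$ and with $\Theta_{\rm P}$ in place of $\Theta_\xi$. The rest of the proof is unchanged.

For the upper bounds, let $W\ge0$ be bounded and piecewise continuous, with bounded support and $\int W=1$. Let $w_j$, $j>m$, be proportional to $W(j/k_{\rm P})$ with sum $1$, and put $\vartheta=A(k_{\rm P}/n)^\beta$. For $\log X$, the function $\sigma$ in \eqref{e:class} is a constant. Set $r=0$ below $s_1$. Then, outside an event of exponentially small probability,
\[
\sum_jw_jV_j=\sigma(1+U+R),\qquad U=\sum_jw_j(Z_j-1),\qquad R=\sum_jw_j\,j\int_{E_{j+1}}^{E_j}r .
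\]
As in \eqref{e:norms}, $\E U^2\sim\int W^2/k_{\rm P}$, $\E U^4=O(k_{\rm P}^{-2})$, $\|R\|_2=O(1/k_{\rm P})$ and $|\E R|\le(1+o(1))\vartheta\int Wu^\beta$.

Let $f$ and $\bar G$ be the density and survival function of $\Gamma_m$, and let $\bar G(z)=q$. Then $s_0=\E[(\Gamma_m-m)1\{\Gamma_m>z\}]=zf(z)$. Take $c_n=z(1+b_n)$ with $b_n=O(1/k_{\rm P})$. The left side of \eqref{e:kernel} is the sum of the top $m$ excesses of $\log X$. By Lemma \ref{l:oracle}(b), up to mean errors $O(n^{-\beta})$, the level given $\mathcal G$ is $\alpha^*=\bar G(c_n(1+U+R))$ and the power given $\mathcal G$ is $\pi_0(\alpha^*)$. Taylor's formula gives, uniformly in $F$,
\[
\E\alpha^*=q-s_0(b_n+\E R)-\tfrac12z^2f'(z)\E U^2+o(1/k_{\rm P}),\qquad\E(\alpha^*-q)^2\sim s_0^2\,\E U^2 .
\]
Choose $b_n=\vartheta\int Wu^\beta-z^2f'(z)\E U^2/(2s_0)+o(1/k_{\rm P})$, with the last term large enough to make the size at most $q$. Expanding $\pi_0$ at $q$ bounds the loss by
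\[
2\pi's_0\vartheta\int Wu^\beta+\frac{|\pi''|s_0^2}{2k_{\rm P}}\int W^2+o(1/k_{\rm P})
=\frac{|\pi''|s_0^2}{k_{\rm P}}\Big\{\int\big(Wu^\beta+\tfrac12W^2\big)+o(1)\Big\}.
\]
For $W=(a_\beta-u^\beta)_+$ the integral in braces is $\Theta_{\rm P}$.

For the uniform density on $(0,\{(1+\beta)/(2\beta)\}^{1/(1+\beta)}]$ the integral is $(1+x)2^{-x}\Theta_{\rm P}$, where $x=\beta/(1+\beta)$. In this case $\sum_jw_jV_j=H_{m,k}$. Since $\prod_{j<m}T_{j,k}=(k-m)H_{m,k}/(kH_{0,k})$, the test rejects for small values of this product. Finally $(1+x)2^{-x}$ is largest at $1+x=1/\log2$. \hfill$\Box$

\subsection*{Auxiliary lemmas}

\begin{lemma}\label{l:oracle}
{\rm(a)} On $(0,1)\times\Xi$, the functions $z_\xi(\alpha)$, $\pi'_\xi(\alpha)>0$ and $\pi''_\xi(\alpha)<0$ are continuous. The quantities $\langle1\rangle_\xi$ and $\langle\psi_{-\xi}\rangle_\xi$ are continuous in $\xi$, and $s_\xi>0$.

{\rm(b)} Let $F\in\mathcal F_\xi$. Given $\mathcal G$, on $\{E_{m+1}\ge s_1\}$, the law of the top excesses is within $Ce^{-\beta E_{m+1}}$ in total variation of that of $m$ independent $G_{\xi,\sigma(X_{(m+1)})}$ variables. The best level $q$ power for known $F$ is $\pi_\xi(q)+O(n^{-\beta})$.
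\end{lemma}

\begin{proof}
(a) For $x=\psi_\xi(t)$, direct calculation gives
\begin{equation}\label{e:v}
\psi_{-\xi}\Big(\frac{v_\xi(x)}{1+\xi}\Big)=\Big(1-\frac1L\Big)\psi_{-\xi}(t),\qquad\psi_{-\xi}(t)=\frac x{1+\xi x}.
\end{equation}
Thus under $G_{\xi,1}$ the variable $v_\xi$ has a density that is positive and jointly continuous in $(\xi,v)$ for $0\le v<v^*(\xi)$. Here $v^*(\xi)=(1+1/\xi)\log L$ if $\xi>0$, and $v^*(\xi)=\infty$ otherwise.

Let $f_\xi$ be its $m$-fold convolution, which is positive on $(0,mv^*(\xi))$. To see that it is jointly continuous there, fix $(\xi,z)$ and split the density at a point of $(z/m,v^*(\xi))$. The lower part is bounded locally uniformly in $\xi$, and both parts are continuous in $L^1$ as functions of $\xi$. The $m$-fold convolution of the upper part vanishes near $z$. For $m\ge2$, every other term is a convolution of the bounded part with an integrable function, and so is jointly continuous.

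The first assertion now follows from $\pi_\xi'(\alpha)=L^{-m}e^{z_\xi(\alpha)}$ and $z_\xi'(\alpha)=-1/f_\xi(z_\xi(\alpha))$. The second follows by dominated convergence. Given $t_2,\dots,t_m$, the oracle rejects when $t_1>t^*$, where $0<t^*<\infty$ with positive probability. Integration in $t_1$ gives $\langle g\rangle_\xi=m\E[1\{t^*<\infty\}e^{-t^*}\int_0^{t^*}g]$. Hence $s_\xi>0$.

(b) On the scale $t=\int_{X_{(m+1)}}^x1/\sigma$, an excess has a hazard rate within $\epsilon=Ae^{-\beta E_{m+1}}\le1/2$ of $1$. Its density is therefore within $C\epsilon(1+t)e^{-t/2}$ of $e^{-t}$, which proves the first claim. With exactly generalized Pareto excesses, the standardized excesses are independent of $\mathcal G$ under both hypotheses, so the best power is $\pi_\xi(q)$. The second claim follows because $\E e^{-\beta E_{m+1}}=O(n^{-\beta})$ and $\pi_\xi$ is Lipschitz near $q$.
\end{proof}

\begin{lemma}\label{l:pert}
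Let $\xi,\gamma\in\Xi$, $\alpha\in\mathcal I$ and $|\xi-\gamma|+|\sigma-1|\le\epsilon$, with $\epsilon$ sufficiently small. For $x=\psi_\gamma(t)$ put
\begin{equation}\label{e:p}
p(t)=\frac{\sigma+\xi x}{1+\gamma x}-1=(\sigma-1)+(\xi-\gamma\sigma)\psi_{-\gamma}(t).
\end{equation}
Let $\alpha^*$ and $\Pi$ be the rejection probabilities of $\varphi_{\alpha,\gamma}$ under $G_{\xi,\sigma}$ and $G_{\xi,L\sigma}$. Then, uniformly,
\[
\alpha^*=\alpha+\langle p\rangle_\gamma+O\big(\epsilon(\epsilon+|\alpha-q|)\log(1/\epsilon)\big),\qquad\Pi\ge\pi_\xi(\alpha^*)-C\epsilon^2 .
\]
\end{lemma}

\begin{proof}
On the acceptance region each $v_\gamma(x_i)$ is bounded. By \eqref{e:v} so is $\psi_{-\gamma}(t_i)$, and hence $|p|\le C\epsilon$ on $[0,t_i]$. On this region the likelihood ratio of $G_{\xi,\sigma}^{\otimes m}$ to $G_{\gamma,1}^{\otimes m}$ is
\[
\prod_i\frac1{1+p(t_i)}\exp\Big(\int_0^{t_i}\frac p{1+p}\Big)=1+S(p)+O\big(\epsilon^2e^{\sum_it_i/2}\big).
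\]
Integrating over the region and using $\E S(p)=0$ gives $\alpha^*=\alpha+\E[\varphi_{\alpha,\gamma}S(p)]+O(\epsilon^2)$. The tests $\varphi_{\alpha,\gamma}$ and $\varphi_{q,\gamma}$ differ on a set of probability $|\alpha-q|$, on which $|S(p)|\le C\epsilon(1+\sum_it_i)$. Splitting this set at $\sum_it_i=C\log(1/\epsilon)$ proves the first claim.

For the second claim, let $\varrho=x/(1+\gamma x)$. Differentiating the definition of $v=v_\gamma(x)$ gives
\[
|\partial_\gamma v|\le v/(1+\gamma)+\varrho v,\qquad0\le x\,\partial_xv\le(1+\gamma)\varrho .
\]
By \eqref{e:v}, $\varrho$ is bounded where $v$ is bounded. Also $v$ is continuous with values in $[0,\infty]$. So for each constant $M$, the function $\min\{v_\gamma(\sigma x),M\}$ is Lipschitz in $(\gamma,\log\sigma)$, uniformly in $x$.

Divide the excesses by $\sigma$, and put $\Sigma=\sum_iv_\xi(x_i)$ and $z=z_\gamma(\alpha)$. Our test then agrees with $1\{\Sigma>z\}$ outside the band $|\Sigma-z|\le C\epsilon$. Hence $|z_\xi(\alpha^*)-z|\le C\epsilon$, and the test also agrees with $\varphi_{\alpha^*,\xi}$ outside this band. The two tests have the same size. Their powers therefore differ by at most
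\[
L^{-m}\,\E\big[\,|e^\Sigma-e^z|\,1\{|\Sigma-z|\le C\epsilon\}\big].
\]
This is $O(\epsilon^2)$, because $f_\xi$ is uniformly bounded near $z$ by the proof of Lemma \ref{l:oracle}.
\end{proof}

\begin{lemma}\label{l:dual}
The maximum in \eqref{e:Theta} is attained, finite and positive. It equals the infimum of $\int(|W|u^\beta+W^2/2)$ over all continuous $W$ with compact support in $(0,\infty)$ such that $\int Wp_1=1$ and $\int Wp_2=0$.
\end{lemma}

\begin{proof}
Let $\theta(y_1,y_2)$ be the infimum under the constraints $\int Wp_i=y_i$. It is a finite convex function on $\mathbb R^2$. With $p=ap_1+bp_2$, its conjugate is
\[
\theta^*(a,b)=\sup_W\int\big(Wp-|W|u^\beta-\tfrac12W^2\big)=\frac12\int(|p|-u^\beta)_+^2 ,
\]
as one sees by maximizing pointwise and cutting off the maximizer. A finite convex function has a subgradient at every point, so $\theta(1,0)=\max_{a,b}\{a-\theta^*(a,b)\}$. For small $a>0$ we have $\theta^*(a,0)\le a^2\int_0^1p_1^2$, and this integral is finite since $\xi>-1/2$. Hence the maximum is positive.
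\end{proof}

\begin{lemma}\label{l:weights}
{\rm(a)} For large $n$ and uniformly in $\gamma\in\Xi$, the weights $w=w(\gamma)$ exist and satisfy
\[
B(w)+\|w\|^2\le Cn^{-\kappa(\gamma)}\log^2n,\qquad\sum_j|w_j|j^{\gamma_-}\le C\log^2n .
\]
{\rm(b)} If $\gamma_n\in\Xi$ and $\gamma_n-\xi=O(n^{-c})$, then $J_{\gamma_n}(w(\gamma_n))\le(1+o(1))\Delta_n(\xi)$.
\end{lemma}

\begin{proof}
Let $k\to\infty$ with $k=o(K)$, and write \eqref{e:con} in the basis $1$, $\Psi_\gamma(\cdot/k)$. The right-hand sides are
\begin{equation}\label{e:rhs}
\langle1\rangle_\gamma\qquad\text{and}\qquad\Psi_\gamma(1/k)\langle1\rangle_\gamma+k^{-\gamma}\big\langle\E\Psi_\gamma(\Gamma_{m+1}e^{-t})\big\rangle_\gamma .
\end{equation}
The averages of $\E\Psi_\gamma(\Gamma_j/k)$ over the blocks $k<j\le2k$ and $3k<j\le4k$ converge, uniformly in $\gamma$, to $\int_1^2\Psi_\gamma$ and $\int_3^4\Psi_\gamma$. These limits differ by at least $c$. So any right-hand sides of order $y$ can be matched by weights of order $y/k$ on these two blocks.

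(a) Take $k=n^{\beta/(1+\beta+\gamma_-)}$, so that $k^{-\gamma_-}(k/n)^\beta=k^{-1-2\gamma_-}=n^{-\kappa(\gamma)}$. The quantities \eqref{e:rhs} are $O(k^{-\gamma_-}\log n)$. The block weights then give $J_\gamma\le Cn^{-\kappa(\gamma)}\log^2n$. This proves the first bound, since $\pi'_\gamma(q)$ and $|\pi''_\gamma(q)|$ are bounded away from $0$ and $\infty$. Splitting the sum at $j=k$ gives
\[
\sum_j|w_j|j^{\gamma_-}\le C\|w\|\,k^{1/2+\gamma_-}+Ck^{\gamma_--\beta}n^\beta B(w)\le C\log^2n .
\]

(b) Take $k=k_n$, $\lambda=s_\xi p_1(1/k)$ and $W$ as in Lemma \ref{l:dual}, and try $w_j=\lambda W(j/k)/k$. First let $\gamma=\xi$ and use the basis $p_1(\cdot/k)$, $p_2(\cdot/k)$. By Riemann sums on the left and the definition of $s_\xi$ on the right, both sides of the first constraint are $\lambda+o(\lambda)$, and both sides of the second are $o(\lambda)$. The change to the basis $1$, $\Psi_\xi(\cdot/k)$ does not depend on $n$, so the errors in that basis are also $o(\lambda)$.

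Replacing $\xi$ by $\gamma_n$ changes the left-hand sides and \eqref{e:rhs} by $o(\lambda)$. This follows from Lemma \ref{l:oracle}(a) and $(\gamma_n-\xi)\log^2n\to0$. The constraints can therefore be met exactly by adding block weights of size $o(\lambda/k)$. For the resulting weights, \eqref{e:bal} gives
\[
J_{\gamma_n}(w)=\frac{|\pi''|\lambda^2}{k}\Big\{\int\big(|W|u^\beta+\tfrac12W^2\big)+o(1)\Big\}.
\]
Taking the infimum over $W$ and using Lemma \ref{l:dual} finishes the proof.
\end{proof}

\end{document}
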